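\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\calh}{\mathcal H}
\newcommand{\calx}{\mathcal X}
\newcommand{\cald}{\mathcal D}
\newcommand{\cala}{\mathcal A}
\newcommand{\err}{\mathcal E}
\newcommand{\errw}{\mathcal E_{\mathrm w}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Minimax weak errors over arbitrary test families under sub-Gaussian noise via spectral regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak error bounds for linear inverse problems measure a reconstruction against test functions and need no source condition. The existing bounds for spectral regularization via sampling inequalities treat one test function at a time, taken from two special classes. We study the largest error over an arbitrary bounded family of test functions, for an arbitrary feature map and arbitrary nodes, when the solution lies in a Hilbert ball of known radius. For sub-Gaussian noise of known level and unknown law, with possibly dependent entries, we determine the minimax error up to absolute constants. It is attained, up to a constant, by combining spectral reconstructions along a fixed sequence of parameters. For Gaussian white noise the same bound is optimal up to a factor $\log n$, where $n$ is the number of nodes, and an example shows that a factor $\log n/\log\log n$ can occur. For operators of Sobolev type we deduce sharp rates for the two classes considered previously, which improve some of the stated rates and correct others.
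\end{abstract}

\section{Introduction}

Inverse problems, scattered data approximation and kernel learning share the task of reconstructing an element $f$ of a Hilbert space $\calh_1$ from noisy values of a function $g=Af$ at $n$ nodes. Spectral regularization is a standard tool for this task. Its error in the norm of $\calh_1$ can decay arbitrarily slowly, so rates in that norm require a source condition on $f$ \cite{EHN}.

Guastavino, Santin, Marchetti and Benvenuto \cite{GSMB} avoid source conditions by estimating the weak error $\E|\langle\psi,\hat f-f\rangle|$ with sampling inequalities \cite{WR,ALT}. They assume Gaussian white noise, an embedding of the range of $A$ in a Sobolev space $W_2^\tau$ on a $d$-dimensional domain, and fill distance $O(n^{-1/d})$. Their main results state the rates
\begin{equation}\label{eq:old}
n^{-\min(\tau/d,\,1/2)}\qquad\text{and}\qquad n^{-\min(\tau/d-1/2,\,1/6)}.
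\end{equation}
The first is for $\psi$ in the range of $A^*$, and the second for absolutely summable combinations of the representers of point evaluations. When $A^*A$ is of trace class, the thresholds $1/2$ and $1/6$ are raised to $2/3$ and $1/3$. These bounds concern one test function fixed in advance, and no lower bounds accompany them.

Optimality has been studied in statistics, mostly for particular losses. For a single functional on a Hilbert ball, Tikhonov regularization is the minimax linear method \cite{Speckman,Li}, and under Gaussian noise nonlinear methods gain only a constant \cite{Donoho}; see \cite{MP} for inverse problems. Tuo and Zou \cite{TZ} found the orders of the pointwise and uniform errors of Tikhonov regularization with Sobolev kernels. DeVore et al.\ \cite{DNPPS} obtained minimax $L_q$ rates on Besov balls with explicit dependence on the noise level. General characterizations are known for direct observations with Euclidean loss \cite{Neykov}. Closest to our aim, Juditsky and Nemirovski \cite{JN1,JN2} proved that linear and polyhedral estimates from indirect data are minimax up to logarithmic factors, provided that the signal set and the dual unit ball of the loss have a semidefinite description of a specific kind (they are spectratopes).

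A reconstruction is usually inspected through many test functions, often chosen after the data are seen, and these need not form a set of any special shape. This leads to the following question.
\begin{center}
\emph{What is the smallest weak error that can be guaranteed simultaneously over a given family of test functions, and can spectral regularization attain it?}
\end{center}
We assume only $\|f\|\le R$, with $R$ and the noise level known. Our contributions are as follows.
\begin{enumerate}
\item For sub-Gaussian noise of unknown law, with possibly dependent entries, we determine the minimax error up to absolute constants, for every feature map, every node set and every bounded test family. A combination of spectral reconstructions attains it up to a constant, for any filter of qualification at least $1/2$ (Theorem~\ref{thm:main}).
\item When the noise is known to be Gaussian and white, the same bound is optimal up to a factor $\log n$, and up to $\log\log M$ for a family of $M$ test functions. These factors cannot be lowered below $\log n/\log\log n$ and $\log\log M/\log\log\log M$ (Theorem~\ref{thm:white}).
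\item For operators of Sobolev type and fill distance $O(n^{-1/d})$, the sharp exponents in \eqref{eq:old} are $1/2$ and $1/2-d/(4\tau)$ for all these filters. One reconstruction also attains the optimal simultaneous rates over both classes, which no linear method can do (Corollaries~\ref{cor:rates} and~\ref{cor:both}).
\end{enumerate}
The first two items are, to our knowledge, new. The third places the results of \cite{GSMB} within the general theory, and its exponents agree with those known for Tikhonov regularization \cite{TZ}. The optimal combination in the first item comes from Talagrand's majorizing measure theorem, and we make no claim about the cost of computing it.

Section~\ref{sec:setup} fixes the setting and recalls the tools we use. Section~\ref{sec:main} states the results, and Section~\ref{sec:appl} gives two examples. The proofs occupy Sections~\ref{sec:proof} and~\ref{sec:proofrates}, and Section~\ref{sec:concl} concludes.

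\section{Mathematical setup}\label{sec:setup}

\subsection{Semi-discrete inverse problems and spectral regularization}

Let $\calh_1$ be a real separable Hilbert space, with norm $\|\cdot\|$ and closed balls $B_R=\{\|f\|\le R\}$. Given features $\phi_x\in\calh_1$ indexed by a set $\calx$, put $(Af)(x)=\langle f,\phi_x\rangle$. The range of $A$ is the reproducing kernel Hilbert space of $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$. If $A$ is not injective, one may replace $\calh_1$ by $N(A)^\perp$, so that $f$ is the generalized solution.

For distinct nodes $x_1,\dots,x_n\in\calx$ let
\[
A_nf=\big((Af)(x_i)\big)_{i=1}^n,\qquad A_n^*a=\sum_{i=1}^n a_i\phi_{x_i},\qquad T_n=A_n^*A_n .
\]
Throughout, $\R^n$ carries the \emph{unnormalized} Euclidean product $a\cdot a'$ and norm $|a|$. We fix $R,\nu>0$ and observe $y=A_nf+\delta$ with $f\in B_R$. The noise is \emph{$\nu$-sub-Gaussian}, which means
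\[
\E\exp(a\cdot\delta)\le\exp(\nu^2|a|^2/2)\qquad\text{for all }a\in\R^n .
\]
This implies $\E(a\cdot\delta)^2\le\nu^2|a|^2$ and $\Prob(|a\cdot\delta|>t\nu|a|)\le2e^{-t^2/2}$. The model of \cite{GSMB} is the special case of \emph{white noise} $\xi\sim N(0,\nu^2I)$.

The spectral reconstruction with filter $s_\lambda$ is $\hat f_\lambda=s_\lambda(T_n)A_n^*y$. We always assume qualification at least $1/2$, in the following form.

\begin{assumption}\label{ass:filter}
There are constants $D,E,C_{1/2}$ such that, for $\lambda>0$ and $0\le t\le\|T_n\|$,
\[
|ts_\lambda(t)|\le D,\qquad|\lambda s_\lambda(t)|\le E,\qquad t^{1/2}|1-ts_\lambda(t)|\le C_{1/2}\lambda^{1/2}.
\]
We set $C_s^2=\max\{C_{1/2}^2+(1+D)^2,\ D^2+DE\}$.
\end{assumption}

All three constants can be taken equal to $1$ for Tikhonov regularization, for spectral cut-off, and for $\lfloor1/(\mu\lambda)\rfloor$ Landweber steps of size $\mu\le1/\|T_n\|$.

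\subsection{Weak errors}

A \emph{test family} is a nonempty bounded set $\Psi\subset\calh_1$. It defines the seminorm $\|f\|_\Psi=\sup_{\psi\in\Psi}|\langle\psi,f\rangle|$, and every continuous seminorm on $\calh_1$ arises in this way. A \emph{reconstruction} is a measurable map $\hat f:\R^n\to\calh_1$. We put
\[
\err(\hat f,\Psi)=\sup_{f\in B_R}\ \sup_{\delta}\ \E\,\|\hat f(A_nf+\delta)-f\|_\Psi,
\qquad \err^*(\Psi)=\inf_{\hat f}\err(\hat f,\Psi),
\]
where $\delta$ ranges over all $\nu$-sub-Gaussian vectors. We write $\errw$ and $\errw^*$ when $\delta$ is restricted to white noise, so that $\errw^*\le\err^*$. The supremum over $\Psi$ is inside the expectation. The weak error of \cite{GSMB} corresponds to $\Psi=\{\psi\}$.

A \emph{dictionary} is a bounded sequence $\cald=(\chi_j)_{j\ge1}$ in a Hilbert space, and we write
\[
\cala_1(\cald)=\Big\{\sum_j\alpha_j\chi_j:\ \sum_j|\alpha_j|\le1\Big\}.
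\]
We use the convex hull form of the majorizing measure theorem.

\begin{theorem}[Talagrand \cite{Tal87,Tal14}]\label{thm:tal}
There is an absolute constant $C_T$ with the following property. For every nonempty bounded $W\subset\R^n$ there is a sequence $(a_j)_{j\ge1}$ in $\R^n$ such that $W\subset\cala_1((a_j))$ and
\[
\nu|a_j|\sqrt{\log(ej)}\le C_T\,\E\sup_{a\in W}|a\cdot\xi|,\qquad j\ge1 .
\]
\end{theorem}

The theorem is usually stated with the closed convex hull of $0$ and the $a_j$. Since $a_j\to0$, the convex set $\cala_1((a_j))$ is compact and contains that hull.

\subsection{Power function and sampling inequalities}

For $\lambda>0$ let $S_\lambda=(I+T_n/\lambda)^{-1}$. The \emph{regularized power function} is the Hilbert norm $P_\lambda(\psi)=\langle\psi,S_\lambda\psi\rangle^{1/2}$. It satisfies
\begin{equation}\label{eq:S}
\|S_\lambda\psi\|^2+\lambda^{-1}|A_nS_\lambda\psi|^2=P_\lambda(\psi)^2
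\end{equation}
and
\begin{equation}\label{eq:P}
P_\lambda(\psi)^2=\min_{a\in\R^n}\big\{\|\psi-A_n^*a\|^2+\lambda|a|^2\big\}
=\max\big\{\langle\psi,f\rangle^2:\ \|f\|^2+\lambda^{-1}|A_nf|^2\le1\big\}.
\end{equation}
The extrema are attained at $a=A_nS_\lambda\psi/\lambda$ and at a multiple of $S_\lambda\psi$. Thus $P_\lambda(\psi)$ is the best constant in a sampling inequality for the functional $\langle\psi,\cdot\rangle$. The first formula in \eqref{eq:P} gives, for $t\ge1$,
\begin{equation}\label{eq:Pprop}
P_\lambda\le P_{t\lambda}\le\sqrt t\,P_\lambda,\qquad P_\lambda(\psi)\le\|\psi\|,\qquad P_\lambda(A_n^*a)\le\sqrt\lambda\,|a| .
\end{equation}

The general results need nothing further. For explicit rates, let $\calx\subset\R^d$ be a bounded Lipschitz domain, let $\tau>d/2$, and consider the following conditions.
\begin{itemize}
\item[(S1)] Every $Af$ is continuous, and $\|Af\|_{W_2^\tau(\calx)}\le C\|f\|$.
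\item[(S2)] Every $g\in C_c^\infty(\calx)$ equals $Af$ for some $f$ with $\|f\|\le C\|g\|_{W_2^\tau(\calx)}$.
\end{itemize}
Condition (S1) is the embedding assumed in \cite{GSMB}. Condition (S2) serves only for lower bounds. We denote by $A^*$ the adjoint of $A:\calh_1\to L_2(\calx)$ and by $h=\sup_{x\in\calx}\min_i|x-x_i|$ the fill distance.

\begin{theorem}[{\cite[Theorem 4.1]{ALT}}]\label{thm:samp}
There are $C,h_0>0$, depending on $\calx$ and $\tau$, such that for $h<h_0$ and $g\in W_2^\tau(\calx)$
\[
\|g\|_{L_2(\calx)}\le C\Big(h^\tau\|g\|_{W_2^\tau(\calx)}+h^{d/2}\Big(\sum_{i=1}^ng(x_i)^2\Big)^{1/2}\Big).
\]
\end{theorem}

\section{Main results}\label{sec:main}

We first treat arbitrary feature maps, nodes and test families, and then specialize to the Sobolev setting. The general results all use the parameters
\[
\lambda_j=\frac{\nu^2}{R^2}\log(ej),\qquad j\ge1 .
\]

\subsection{Weak error estimates for arbitrary test families}

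For a single test function, the parameter $\lambda_1=\nu^2/R^2$ is enough. The following is the classical result of \cite{Speckman,Li,Donoho}, written for general filters and with cruder constants.

\begin{proposition}\label{prop:single}
For every $\psi\in\calh_1$,
\[
\tfrac1{13}RP_{\lambda_1}(\psi)\le\errw^*(\{\psi\})\le\err(\hat f_{\lambda_1},\{\psi\})\le2C_sRP_{\lambda_1}(\psi).
\]
\end{proposition}

For a family, we expand the test functions in a dictionary and give each element of the dictionary its own parameter.

\begin{definition}\label{def:rec}
For a dictionary $\cald=(\chi_j)$ in $\calh_1$ and a test family $\Psi$, let
\[
\gamma(\cald)=R\sup_{j\ge1}P_{\lambda_j}(\chi_j),\qquad
\Gamma(\Psi)=\inf\{\gamma(\cald):\ \Psi\subset\cala_1(\cald)\}.
\]
The reconstruction $\hat f_\cald$ is the first element of a fixed dense sequence in $B_R$ at which the misfit
\[
f'\longmapsto\sup_{j\ge1}\,|\langle\chi_j,\,f'-\hat f_{\lambda_j}\rangle|
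\]
exceeds its infimum over $B_R$ by at most $\gamma(\cald)$.
\end{definition}

The dense sequence only ensures measurability. Fitting linear statistics in the maximum norm is the idea behind the polyhedral estimates of \cite{JN2}.

We also need a randomized version of the modulus of continuity of \cite{Donoho}:
\[
\omega(\Psi)=\sup\big\{\E\|F\|_\Psi:\ A_nF\text{ is $\nu$-sub-Gaussian}\big\},
\]
where $F$ ranges over random elements of $B_R$ that take finitely many values. It measures how large a random solution can be while its samples remain an admissible noise.

\begin{theorem}[Minimax weak error]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every feature map, every node set, all $R,\nu>0$ and every test family $\Psi$.
\begin{itemize}
\item[(i)] If $\Psi\subset\cala_1(\cald)$, then $\err(\hat f_\cald,\Psi)\le9C_s\gamma(\cald)$.
\item[(ii)] $\Gamma(\Psi)\le C\omega(\Psi)\le2C\,\err^*(\Psi)$.
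\item[(iii)] Every linear reconstruction $H$ satisfies $\Gamma(\Psi)\le C\,\errw(H,\Psi)$.
\end{itemize}
In particular,
\[
\err^*(\Psi)\asymp\omega(\Psi)\asymp\Gamma(\Psi)
\]
with absolute constants. For a suitable dictionary, $\hat f_\cald$ is minimax over $\nu$-sub-Gaussian noise up to a factor depending only on $C_s$.
\end{theorem}

By (iii), even under white noise no linear method improves on $\Gamma(\Psi)$ by more than a constant. This includes $\hat f_\lambda$ with any fixed $\lambda$.

\subsection{Gaussian white noise}

A nonlinear method may exploit exact knowledge of the noise law, and the next result shows how much it can gain. Let $e_0(\Psi)=R\sup_{\psi\in\Psi}P_{\lambda_1}(\psi)$. For $k\ge1$, let $e_k(\Psi)$ be the infimum of the radii $r$ such that $2^{2^k}$ closed balls of radius $r$ for the norm $RP_{2^k\lambda_1}$ cover $\Psi$.

\begin{theorem}\label{thm:white}
The following statements hold with absolute constants $c,C>0$.
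\begin{itemize}
\item[(i)] For every feature map, node set and test family, and all $R,\nu>0$,
\[
\sup_{k\ge0}e_k(\Psi)\le120\,\errw^*(\Psi),\qquad
\Gamma(\Psi)\le C\sum_{k=0}^{\lceil\log_2n\rceil}e_k(\Psi).
\]
Consequently
\[
c\,\errw^*(\Psi)\le\Gamma(\Psi)\le C\log(2n)\,\errw^*(\Psi).
\]
If $\Psi$ has $M$ elements, then $\log(2n)$ may be replaced by $\log\log(M+2)$.
\item[(ii)] For arbitrarily large $n$ there are a feature map, $n$ nodes, values of $R$ and $\nu$, and a family of $M$ test functions with $\log\log M\asymp\log n$, such that
\[
\errw^*(\Psi)\le12\qquad\text{and}\qquad\Gamma(\Psi)\ge c\,\frac{\log n}{\log\log n}.
\]
\end{itemize}
\end{theorem}

The dictionary in (i) is built directly from nets and does not use Theorem~\ref{thm:tal}. For $M$ test functions, a union bound applied to $\hat f_{\lambda_1}$ would give optimality only up to $\sqrt{\log M}$.

\subsection{Convergence rates}

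Assume (S1). The unit balls of the two test classes of \cite{GSMB} are
\[
\Psi_2=\{A^*w:\ \|w\|_{L_2(\calx)}\le1\},\qquad
\Psi_\infty=\Big\{\sum_i\alpha_i\phi_{z_i}:\ z_i\in\calx,\ \sum_i|\alpha_i|\le1\Big\}.
\]
They satisfy $\|f\|_{\Psi_q}=\|Af\|_{L_q(\calx)}$ for $q=2,\infty$. Put
\[
\theta=\frac d{2\tau},\qquad\eta=\frac\nu{R\sqrt n},
\]
and, for $\eta\le1/2$,
\[
\rho_1=n^{-\tau/d}+\eta,\qquad
\rho_2=n^{-\tau/d}+\eta^{1/(1+\theta)},\qquad
\rho_\infty=n^{-\tau/d}+\eta\sqrt{\log(1/\eta)}.
\]

\begin{corollary}\label{cor:rates}
Assume (S1), $\eta\le1/2$, $h<h_0$ and $h\le c_0n^{-1/d}$. Then
\begin{align*}
\text{\rm(a)}\quad&\sup_{\psi\in\Psi_2}\err(\hat f_\lambda,\{\psi\})\le CR\rho_1&&\text{for }\lambda=\lambda_1,\\
\text{\rm(b)}\quad&\sup_{\psi\in\Psi_\infty}\err(\hat f_\lambda,\{\psi\})\le CR\rho_1^{1-\theta}&&\text{for }\lambda=\lambda_1,\\
\text{\rm(c)}\quad&\err(\hat f_\lambda,\Psi_2)\le CR\rho_2&&\text{for }\lambda=n\rho_2^2,\\
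\text{\rm(d)}\quad&\err(\hat f_\lambda,\Psi_\infty)\le CR\rho_\infty^{1-\theta}&&\text{for }\lambda=\lambda_1\log(1/\eta).
\end{align*}
If (S2) also holds, then for every set of $n$ nodes, whatever its fill distance, the four reverse inequalities hold with $\errw^*(\cdot)$ in place of $\err(\hat f_\lambda,\cdot)$ and a constant $c>0$ in place of $C$. The constants do not depend on $n$, $R$, $\nu$ or the nodes.
\end{corollary}

For fixed $R$ and $\nu$, the rates in (a) and (b) are $n^{-1/2}$ and $n^{-1/2+d/(4\tau)}$. The second improves on \eqref{eq:old} when $\tau>3d/4$, and on its trace-class version when $\tau>3d/2$.

Below these thresholds, the corresponding exponents stated in \cite{GSMB} exceed the minimax exponent. So does the trace-class exponent $\min(\tau/d,2/3)$ for the first class. Since (S1) already makes $A^*A$ trace class, Propositions~5 and~6 of \cite{GSMB}, whose bounds are uniform over $B_R$ and over the unit balls of the test classes, cannot hold in these cases. The discrepancy comes from a normalization. The bias bound there applies the filter to the unnormalized Gram matrix, while the noise bound retains the factor $1/n$ of the normalized adjoint.

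The parameters in (c) and (d) differ, as observed for Tikhonov regularization in \cite{TZ}. The reconstruction of Definition~\ref{def:rec} does not have to choose between them.

\begin{corollary}\label{cor:both}
Under the hypotheses of the upper bounds in Corollary~\ref{cor:rates}, there is a dictionary $\cald$ such that
\[
\err(\hat f_\cald,\Psi_2)\le CR\rho_2\qquad\text{and}\qquad\err(\hat f_\cald,\Psi_\infty)\le CR\rho_\infty^{1-\theta}.
\]
For fixed $R$ and $\nu$, these rates are $n^{-\tau/(2\tau+d)}$ and $(\log n/n)^{(\tau-d/2)/(2\tau)}$. If (S2) holds and linear reconstructions $H_n$ satisfy $\errw(H_n,\Psi_2)=O(n^{-\tau/(2\tau+d)})$, then $\errw(H_n,\Psi_\infty)\ge cn^{-(\tau-d/2)/(2\tau+d)}$ for some $c>0$ and all large $n$.
\end{corollary}

This parallels the near-optimality of wavelet thresholding for several losses at once \cite{DJKP}.

\section{Applications}\label{sec:appl}

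We revisit the two examples of \cite{GSMB}. In both, $\calx=(0,1)$, $h\le c_0/n$, and $R$ and $\nu$ are fixed.

\subsection{Limited regularity}

Let $\calh_1=L_2(0,1)$ and $(Af)(x)=\int_0^xf$, so that $\phi_x=1_{[0,x]}$. Conditions (S1) and (S2) hold with $\tau=d=1$. The indicator of an interval $[a,b]\subset(0,1)$ equals $\phi_b-\phi_a$ and lies in $2\Psi_\infty$. By Corollary~\ref{cor:rates}(b), each local integral $\int_a^bf$ is recovered with error $O(n^{-1/4})$. With the parameter in (d),
\[
\E\sup_{0\le a<b\le1}\Big|\int_a^b(\hat f_\lambda-f)\Big|\le C\Big(\frac{\log n}n\Big)^{1/4},
\]
so the interval may be selected after looking at the reconstruction. No reconstruction improves either order uniformly over $B_R$ and over the intervals.

\subsection{Infinite smoothness}

Let $\calh_1=L_2(\R)$ and $\phi_x(t)=(2/\pi)^{1/4}e^{-(x-t)^2}$, so that $K(x,x')=e^{-(x-x')^2/2}$. For $g=Af$, differentiating the kernel gives $|g^{(k)}(x)|^2\le(2k-1)!!\,\|f\|^2\le2^kk!\,\|f\|^2$. Hence the Taylor polynomial $p$ of $g$ at $1/2$, of degree less than $k$, satisfies $\|g-p\|_\infty\le2^{-k/2}\|f\|$. Expanding in Legendre polynomials gives $\|p\|_\infty\le k\|p\|_{L_2}$. Therefore
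\[
\|g\|_\infty\le k\|g\|_{L_2}+(k+1)2^{-k/2}\|f\| .
\]
Take $k=\lceil\log_2n\rceil$ and apply Theorem~\ref{thm:samp} with $\tau=1$. Then \eqref{eq:P} gives $P_{\lambda_1}(\phi_x)\le Cn^{-1/2}\log n$. By Proposition~\ref{prop:single}, the weak error of $\hat f_{\lambda_1}$ is $O(n^{-1/2}\log n)$ for every $\psi\in\Psi_\infty$. We do not claim that the logarithm is sharp.

\section{Proof of the minimax bounds}\label{sec:proof}

In this section $c$ and $C$ denote absolute constants. We use the following elementary fact. If a subset $N$ of the closed unit ball of a Hilbert space comes within distance $1/2$ of every point of the ball, then successive approximation writes each point of the ball as
\begin{equation}\label{eq:net}
\sum_{i\ge0}2^{-i}u_i,\qquad u_i\in N .
\end{equation}
We fix a sequence $(v_j)$ that is dense in the unit ball of $\calh_1$.

\subsection{The upper bound}

\begin{lemma}\label{lem:filter}
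For $\psi\in\calh_1$ and $\lambda>0$, let $a=A_ns_\lambda(T_n)\psi$ and $b=\psi-A_n^*a$. Then
\[
\langle\psi,\hat f_\lambda-f\rangle=a\cdot\delta-\langle b,f\rangle,\qquad
\|b\|\le C_sP_\lambda(\psi),\qquad\sqrt\lambda\,|a|\le C_sP_\lambda(\psi).
\]
\end{lemma}

\begin{proof}
The identity follows from $\langle\psi,\hat f_\lambda\rangle=a\cdot y$. Assumption~\ref{ass:filter} gives
\[
(t+\lambda)(1-ts_\lambda(t))^2\le C_s^2\lambda,\qquad(t+\lambda)\,t\,s_\lambda(t)^2\le C_s^2 .
\]
Divide by $t+\lambda$ and apply the spectral theorem to $T_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $\gamma=\gamma(\cald)$. Let $a_j,b_j$ be given by Lemma~\ref{lem:filter} for $\chi_j$ and $\lambda_j$. Then
\[
|\langle b_j,f\rangle|\le C_s\gamma,\qquad\nu|a_j|\le C_s\gamma/\sqrt{\log(ej)} .
\]
For $t\ge2$ it follows that
\[
\Prob\Big(\sup_j|a_j\cdot\delta|>tC_s\gamma\Big)\le2\sum_{j\ge1}(ej)^{-t^2/2}\le4e^{-t^2/2}.
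\]
Integrating gives $\E\sup_j|a_j\cdot\delta|\le3C_s\gamma$. So the misfit $Z$ of the true solution $f$ satisfies $\E Z\le4C_s\gamma$. The misfit of $\hat f_\cald$ is at most $Z+\gamma$. Since $\Psi\subset\cala_1(\cald)$,
\[
\|\hat f_\cald-f\|_\Psi\le\sup_j|\langle\chi_j,\hat f_\cald-f\rangle|\le2Z+\gamma .
\]
Take expectations and use $C_s\ge1$.
\end{proof}

\subsection{The lower bound for sub-Gaussian noise}

We bound $\omega$ by the minimax error, obtain weight vectors from $\omega$ by duality, and convert these weights into a dictionary.

\begin{lemma}\label{lem:swap}
$\omega(\Psi)\le2\err^*(\Psi)$.
\end{lemma}

\begin{proof}
Let $F$ be admissible in the definition of $\omega$. For any reconstruction $\hat f$,
\[
\E\|F\|_\Psi\le\E\|\hat f(A_nF)-F\|_\Psi+\E\|\hat f(A_nF)\|_\Psi .
\]
The first term averages errors at solutions in $B_R$ with zero noise. The second is the error at the solution $0$ with noise $A_nF$. Both noises are $\nu$-sub-Gaussian, so each term is at most $\err(\hat f,\Psi)$.
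\end{proof}

The next lemma is the main step. It extends the duality of \cite{Donoho} from one functional to a family. Writing a Gaussian supremum as a maximum over couplings is an idea that goes back to Fernique; see \cite{vH}.

\begin{lemma}\label{lem:dual}
For every $u>2\omega(\Psi)$ there are vectors $a_\psi\in\R^n$, $\psi\in\Psi$, such that
\begin{equation}\label{eq:weights}
R\sup_{\psi\in\Psi}\|\psi-A_n^*a_\psi\|\le u,\qquad\E\sup_{\psi\in\Psi}|a_\psi\cdot\xi|\le u .
\end{equation}
\end{lemma}

\begin{proof}
First fix a finite subset $\Psi'=\{\psi_1,\dots,\psi_M\}$ of $\Psi$. For $a=(a_1,\dots,a_M)\in(\R^n)^M$ put
\[
\Phi_{\Psi'}(a)=R\max_m\|\psi_m-A_n^*a_m\|+\E\max_m|a_m\cdot\xi| .
\]
Let $\mathcal C$ be the set of pairs $(g,q)$, where $g_1,\dots,g_M\in\calh_1$ satisfy $\sum_m\|g_m\|\le R$, and $q_1,\dots,q_M$ are measurable functions of $\xi$ with $\sum_m|q_m|\le1$ almost surely. This set is convex and weakly compact in $\calh_1^M\times L_2(\Prob)^M$. Moreover,
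\[
\Phi_{\Psi'}(a)=\max_{(g,q)\in\mathcal C}\ \sum_m\Big(\langle\psi_m,g_m\rangle+a_m\cdot\big(\E[q_m\xi]-A_ng_m\big)\Big).
\]
The sum is affine and continuous in $a$, and linear and weakly continuous in $(g,q)$. By the minimax theorem \cite{Sion} we may exchange the infimum over $a$ with the maximum. This gives
\begin{equation}\label{eq:dual}
\inf_a\Phi_{\Psi'}(a)=\sup\Big\{\sum_m\langle\psi_m,g_m\rangle:\ (g,q)\in\mathcal C,\ A_ng_m=\E[q_m\xi]\text{ for all }m\Big\}.
\end{equation}

Let $(g,q)$ be feasible in \eqref{eq:dual}. Put $\pi_m=\E|q_m|+\|g_m\|/R$, so that $\sum_m\pi_m\le2$. Indices with $\pi_m=0$ have $g_m=0$, and we discard them. Let $F$ take each of the values $\pm g_m/\pi_m$ with probability $\pi_m/4$, and the value $0$ with the remaining probability. Then $F$ is symmetric and lies in $B_R$.

We check that $A_nF$ is $\nu$-sub-Gaussian. Fix $z\in\R^n$ and let $\varphi(x)=\cosh(z\cdot x)-1$. This function is convex, even and nonnegative, and $\varphi(0)=0$. The measure $\pi_m^{-1}|q_m|\,d\Prob$ has mass at most one, so Jensen's inequality gives
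\[
\varphi\Big(\frac{A_ng_m}{\pi_m}\Big)
=\varphi\Big(\E\Big[\frac{|q_m|}{\pi_m}\operatorname{sgn}(q_m)\,\xi\Big]\Big)
\le\frac{\E[|q_m|\varphi(\xi)]}{\pi_m}.
\]
Multiplying by $\pi_m/2$ and summing yields $\E\varphi(A_nF)\le\E\varphi(\xi)$. By symmetry,
\[
\E e^{z\cdot A_nF}=1+\E\varphi(A_nF)\le1+\E\varphi(\xi)=e^{\nu^2|z|^2/2}.
\]
Thus $F$ is admissible for $\omega$, and
\[
\sum_m\langle\psi_m,g_m\rangle\le\sum_m\|g_m\|_\Psi=2\,\E\|F\|_\Psi\le2\omega(\Psi).
\]
By \eqref{eq:dual}, some $a$ satisfies $\Phi_{\Psi'}(a)\le u$. Since $\E|a_m\cdot\xi|=\sqrt{2/\pi}\,\nu|a_m|$, it also satisfies $|a_m|\le2u/\nu$ for all $m$.

Now consider the compact product space $\{a\in\R^n:|a|\le2u/\nu\}^\Psi$. Its subsets $\{\Phi_{\Psi'}\le u\}$, for finite $\Psi'\subset\Psi$, are closed and nonempty, and they shrink as $\Psi'$ grows. Hence they have a common point $(a_\psi)$. The first bound in \eqref{eq:weights} is immediate. The second follows by monotone convergence along a countable dense subset of $\{a_\psi\}\subset\R^n$.
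\end{proof}

\begin{lemma}\label{lem:dict}
If \eqref{eq:weights} holds for some vectors $a_\psi$ and some $u>0$, then $\Gamma(\Psi)\le Cu$.
\end{lemma}

\begin{proof}
The set $W=\{a_\psi\}$ is bounded. Let $(a_j)$ be given by Theorem~\ref{thm:tal}, and define
\[
\chi_{2j-1}=2A_n^*a_j,\qquad\chi_{2j}=(4u/R)\,v_j .
\]
The vector $A_n^*a_\psi$ is a combination of the odd elements with coefficients of $\ell_1$ norm at most $1/2$. By \eqref{eq:net}, the same is true of $\psi-A_n^*a_\psi$ and the even elements. So $\Psi\subset\cala_1((\chi_j))$. By \eqref{eq:Pprop},
\[
RP_{\lambda_{2j}}(\chi_{2j})\le4u,\qquad
RP_{\lambda_{2j-1}}(\chi_{2j-1})\le2\nu|a_j|\sqrt{\log(2ej)}\le2\sqrt2\,C_Tu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Lemmas~\ref{lem:swap}, \ref{lem:dual} and~\ref{lem:dict} give (ii). Together with (i) for the Tikhonov filter, this proves the equivalence of $\err^*$, $\omega$ and $\Gamma$.

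For (iii), put $a_\psi=H^*\psi$ and let $u>\errw(H,\Psi)$. The error at $f=0$ gives the second bound in \eqref{eq:weights}. Jensen's inequality gives $\|HA_nf-f\|_\Psi\le u$ for all $f\in B_R$, which is the first bound. Now apply Lemma~\ref{lem:dict}.
\end{proof}

\subsection{Entropy bounds for white noise}

We start with a standard testing bound; see \cite[Chapter 2]{Tsybakov} for results of this type.

\begin{lemma}\label{lem:test}
Let $m\ge2$ and $f_1,\dots,f_m\in B_R$. Suppose that $|A_nf_i|^2\le\frac14\nu^2\log m$ for all $i$, and that $\|f_i-f_j\|_\Psi\ge\Delta$ for $i\ne j$. Then $\errw^*(\Psi)\ge\Delta/10$.
\end{lemma}

\begin{proof}
Let $\ell_i$ be the density of $N(A_nf_i,\nu^2I)$ with respect to the law of $\xi$. Then $\E\ell_i(\xi)^2=\exp(|A_nf_i|^2/\nu^2)\le m^{1/4}$. Any rule for identifying $i$ succeeds with average probability at most
\[
m^{-1}\E\max_i\ell_i(\xi)\le m^{-1}\Big(\sum_i\E\ell_i(\xi)^2\Big)^{1/2}\le m^{-3/8}<\tfrac45 .
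\]
The rule that selects an $f_i$ nearest to $\hat f$ can fail only when the error of $\hat f$ is at least $\Delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The upper bound follows from Lemma~\ref{lem:filter}, because $\nu/\sqrt{\lambda_1}=R$. For the lower bound let $\psi\ne0$ and $t=\frac12\sqrt{\log2}$. By \eqref{eq:S}, the two elements $\pm tRS_{\lambda_1}\psi/P_{\lambda_1}(\psi)$ satisfy the hypotheses of Lemma~\ref{lem:test} with $\Delta=2tRP_{\lambda_1}(\psi)$. Finally, $t/5>1/13$.
\end{proof}

The next proof uses local packings, as in \cite{YB}. It turns separated test functions into separated solutions, a device familiar from the duality of entropy numbers \cite{BPST}.

\begin{proof}[Proof of Theorem~\ref{thm:white}(i)]
\emph{Lower bound.} Write $\err_0=\errw^*(\Psi)$. Proposition~\ref{prop:single} gives $e_0\le13\err_0$. Fix $k\ge1$, put $\lambda=2^k\lambda_1$, and measure distances in the norm $RP_\lambda$.

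Suppose that $\psi_1,\dots,\psi_m\in\Psi$, with $m\ge2$, have mutual distances greater than $r$ and lie within distance $2r$ of some $\psi_0\in\calh_1$. Set
\[
t^2=\min\{1,\ 2^{-k-2}\log m\},\qquad f_i=\frac{tR^2}{2r}\,S_\lambda(\psi_i-\psi_0).
\]
By \eqref{eq:S}, $\|f_i\|\le R$ and $|A_nf_i|^2\le t^22^k\nu^2\le\frac14\nu^2\log m$. For $i\ne j$,
\[
2\|f_i-f_j\|_\Psi\ge\langle\psi_i-\psi_j,f_i-f_j\rangle=\frac t{2r}R^2P_\lambda(\psi_i-\psi_j)^2\ge\frac{tr}2 .
\]
Lemma~\ref{lem:test} gives $\err_0\ge tr/40$. If $r>40\err_0$, this forces $t<1$, and therefore
\[
\log m\le2^{k+2}(40\err_0/r)^2 .
\]

Let $N(r)$ be the least number of closed balls of radius $r$ that cover $\Psi$. Choosing a maximal separated subset of $\Psi$ inside each ball of radius $2r$, we obtain
\[
\log N(r)\le\log N(2r)+2^{k+2}(40\err_0/r)^2,\qquad r>40\err_0 .
\]
Since $\Psi$ is bounded, $N(r)=1$ for large $r$. Summing over dyadic multiples of any $r>120\err_0$ gives
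\[
\log N(r)\le\tfrac43\cdot\tfrac19\cdot2^{k+2}<2^k\log2 .
\]
Thus $e_k\le120\err_0$.

\emph{Upper bound.} Let $J=\lceil\log_2n\rceil$, and choose $r_k>e_k$ for $0\le k\le J$. For $\psi\in\Psi$ put $\psi^{(0)}=0$. For $k\ge1$ choose $\psi^{(k)}$ from a fixed set of at most $2^{2^k}$ points, so that for all $k\le J$
\[
RP_{2^k\lambda_1}(\psi-\psi^{(k)})\le r_k .
\]
Put $\beta_k=r_k+\sqrt2\,r_{k-1}$. We list the following vectors, in this order:
\begin{itemize}
\item for $k=1,\dots,J$, the distinct vectors $(\psi^{(k)}-\psi^{(k-1)})/\beta_k$, of which there are at most $2^{2^{k+1}}$;
\item the vectors $2^{-J/2}\nu^{-1}A_n^*z$, where $z$ runs through a $1/2$-net of the unit ball of $\R^n$ with at most $5^n$ points;
\item the vectors $v_j/R$, $j\ge1$.
\end{itemize}
By \eqref{eq:Pprop}, a vector of the $k$th group in the first item has $RP_{2^k\lambda_1}\le1$. Its position $j$ in the list satisfies $\log(ej)\le C2^k$. Both facts also hold for the second item, with $k=J$. In the third item $RP_\lambda\le1$ for every $\lambda$. The list is therefore a dictionary $\cald$ with $\gamma(\cald)\le C$.

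By \eqref{eq:P}, we can write $\psi-\psi^{(J)}=b+A_n^*a$ with $R\|b\|\le r_J$ and $2^{J/2}\nu|a|\le r_J$. Telescoping and using \eqref{eq:net}, we expand $\psi$ in $\cald$ with coefficients of $\ell_1$ norm at most $\sum_{k=1}^J\beta_k+4r_J$. Rescaling $\cald$ by this number and letting $r_k\downarrow e_k$ proves the bound on $\Gamma$.

The remaining claims follow from Theorem~\ref{thm:main}(i) and from the fact that $e_k=0$ when $k\ge1$ and $2^{2^k}\ge M$.
\end{proof}

\subsection{An example with a logarithmic gap}

The test functions below are the paths of a tree. Under white noise, the few vertices that carry signal can be detected from their energy, and this prevents errors from accumulating along a path.

\begin{proof}[Proof of Theorem~\ref{thm:white}(ii)]
\emph{Construction.} Let $L$ be a large integer, and put $\nu=1$, $R=\sqrt L$ and $N_k=L^{5k}$. Let $V_0$ consist of the empty word, and let $V_k=V_{k-1}\times\{\pm1\}^{N_k}$ for $1\le k\le L$. Then $\#V_k\le e^{N_k}$. For a word $\sigma=(\sigma_1,\dots,\sigma_k)$, write $\sigma|i=(\sigma_1,\dots,\sigma_i)$.

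Put $m_k=16L^6N_{k-1}$. There are unit vectors $p_v\in\R^{m_k}$, $v\in V_{k-1}$, such that
\[
|p_v\cdot p_{v'}|\le\frac1{2L^3}\qquad(v\ne v').
\]
Indeed, for independent normalized random sign vectors, Hoeffding's inequality shows that each pair fails with probability at most $2e^{-2N_{k-1}}$, and there are fewer than $e^{2N_{k-1}}/2$ pairs.

Let $\calh_1$ be the space of tuples $f=(f_1,\dots,f_L)$, where $f_k$ is an $N_k\times m_k$ matrix, with the Euclidean norm of all entries. There is one node for each entry, and $A_nf=(\sqrt{N_k}f_k)_k$. The test family consists of
\[
\psi_\sigma=\big(N_k^{-1/2}\sigma_k\,p_{\sigma|k-1}^{\top}\big)_{k=1}^L,\qquad\sigma\in V_L,
\]
and $\|\psi_\sigma\|^2=L$. Here $n=\sum_kN_km_k$ and $M=\#V_L$. Hence $\log n\asymp\log\log M\asymp L\log L$, and $L\asymp\log n/\log\log n$.

\emph{Lower bound on $\Gamma$.} Let $F=\psi_\sigma$, with $\sigma$ uniform on $V_L$. For any $N_k\times m_k$ matrix $z_k$,
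\[
\E\big[\exp(\sigma_k\cdot z_kp_{\sigma|k-1})\ \big|\ \sigma_1,\dots,\sigma_{k-1}\big]
\le\exp(|z_kp_{\sigma|k-1}|^2/2)\le\exp(\|z_k\|^2/2).
\]
Successive conditioning shows that $A_nF$ is $1$-sub-Gaussian. Also $F\in B_R$ and $\|F\|_\Psi\ge L$. Hence $\omega(\Psi)\ge L$, and Theorem~\ref{thm:main} gives $\Gamma(\Psi)\ge cL$.

\emph{Upper bound on $\errw^*$.} Fix $f\in B_R$, and let $y=(y_k)_k$ be the data under white noise. For $v\in V_{k-1}$, $1\le k\le L$, put
\[
g_v=f_kp_v,\qquad Y_v=N_k^{-1/2}y_kp_v=g_v+\zeta_v,\qquad\zeta_v\sim N(0,N_k^{-1}I_{N_k}).
\]
Call $v$ \emph{large} if $|g_v|\ge1/L$. If $V_{k-1}$ contains $s$ large vertices, the Gram matrix of their vectors $p_v$ has norm at most $1+s/(2L^3)$. So $s/L^2\le L(1+s/(2L^3))$, that is, $s\le2L^3$. The large vertices thus form a nonrandom set with at most $2L^4$ elements.

Let $\Omega$ be the event that
\begin{itemize}
\item $\big||\zeta_v|^2-1\big|\le1/(4L^2)$ and $|\zeta_v\cdot g_v|\le|g_v|/(4L)$ for all $v$;
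\item $N_i^{-1/2}|\sigma_i\cdot\zeta_{w|i-1}|\le1/L$ for every large $w=(\sigma_1,\dots,\sigma_k)$ and every $1\le i\le k$.
\end{itemize}
We use Gaussian tails and the bound $\Prob(|\chi^2_N/N-1|>t)\le2e^{-Nt^2/8}$ for $0<t<1$. For large $L$, a union bound gives
\[
\Prob(\Omega^c)\le4\sum_{k=1}^Le^{N_{k-1}(1-L/128)}+4L^5e^{-L^3/2}\le\frac1{2L}.
\]

Call $v$ \emph{selected} if $|Y_v|^2\ge1+2/L^2$. Put $\hat g_v=Y_v$ for selected $v$, and $\hat g_v=0$ otherwise. On $\Omega$,
\[
\big||Y_v|^2-1-|g_v|^2\big|\le\frac{|g_v|}{2L}+\frac1{4L^2}.
\]
So on $\Omega$ every selected vertex is large, and every unselected vertex has $|g_v|\le2/L$.

For $\sigma\in V_L$ let $Z_\sigma=\sum_kN_k^{-1/2}\sigma_k\cdot\hat g_{\sigma|k-1}$. Then
\[
Z_\sigma-\langle\psi_\sigma,f\rangle=\sum_{k=1}^LN_k^{-1/2}\sigma_k\cdot(\hat g_{\sigma|k-1}-g_{\sigma|k-1}).
\]
On $\Omega$, the unselected vertices contribute at most $2$ in total. The deepest selected vertex $w$ on the path, if there is one, contributes at most $|\zeta_w|\le2$. Each other selected vertex is a proper initial segment of the large vertex $w$, so it contributes at most $1/L$. Hence
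\[
\max_\sigma|Z_\sigma-\langle\psi_\sigma,f\rangle|\le5\qquad\text{on }\Omega .
\]

Choose $\hat f\in B_R$ measurably so that it minimizes $\max_\sigma|Z_\sigma-\langle\psi_\sigma,\hat f\rangle|$ to within $1$. This reconstruction depends only on the data. It satisfies $\|\hat f-f\|_\Psi\le11$ on $\Omega$, and $\|\hat f-f\|_\Psi\le2L$ always. Thus $\errw^*(\Psi)\le12$.
\end{proof}

\section{Proof of the convergence rates}\label{sec:proofrates}

Constants may now depend on $\calx$, $\tau$, $c_0$, $C_s$ and the constants in (S1) and (S2).

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:rates}]
Put $\varepsilon_\lambda=n^{-\tau/d}+\sqrt{\lambda/n}$. If $\|f\|^2+\lambda^{-1}|A_nf|^2\le1$, then (S1) and Theorem~\ref{thm:samp} give $\|Af\|_{L_2}\le C\varepsilon_\lambda$. As in \cite{TZ}, we pass to point values through the Gagliardo--Nirenberg inequality $\|g\|_\infty\le C\|g\|_{L_2}^{1-\theta}\|g\|_{W_2^\tau}^\theta$. By \eqref{eq:P},
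\begin{equation}\label{eq:Psob}
\sup_{\psi\in\Psi_2}P_\lambda(\psi)\le C\varepsilon_\lambda,\qquad
\sup_{\psi\in\Psi_\infty}P_\lambda(\psi)\le C\varepsilon_\lambda^{1-\theta}.
\end{equation}
Since $\varepsilon_{\lambda_1}=\rho_1$, Proposition~\ref{prop:single} gives (a) and (b).

By Lemma~\ref{lem:filter} and \eqref{eq:Psob}, the deterministic part of $A(\hat f_\lambda-f)$ has $L_2$ norm at most $CR\varepsilon_\lambda$ and $L_\infty$ norm at most $CR\varepsilon_\lambda^{1-\theta}$. The random part is the function $x\mapsto a_x\cdot\delta$, where
\[
a_x=A_ns_\lambda(T_n)\phi_x,\qquad|a_x|\le C\lambda^{-1/2}\varepsilon_\lambda^{1-\theta}.
\]
Its expected $L_2$ norm is therefore at most $C\nu\lambda^{-1/2}\varepsilon_\lambda^{1-\theta}$. For $\lambda=n\rho_2^2$ we have $\varepsilon_\lambda\le2\rho_2$, and this bound is at most $CR\eta\rho_2^{-\theta}\le CR\rho_2$. This proves (c).

For (d), the Sobolev embedding in a H\"older space gives $\|\phi_x-\phi_{x'}\|\le C|x-x'|^\kappa$ for some $\kappa>0$. Lemma~\ref{lem:filter} then gives $|a_x-a_{x'}|\le C\lambda^{-1/2}|x-x'|^\kappa$. So the set $\{\sqrt\lambda\,a_x\}$ has radius at most $C\varepsilon_\lambda^{1-\theta}$, and the logarithm of its covering number at radius $t$ is at most $C\log(2+1/t)$. Dudley's entropy bound for sub-Gaussian processes \cite[Chapter 2]{Tal14} yields
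\[
\E\sup_x|a_x\cdot\delta|\le C\nu\lambda^{-1/2}\varepsilon_\lambda^{1-\theta}\sqrt{\log(2+1/\varepsilon_\lambda)} .
\]
For $\lambda=\lambda_1\log(1/\eta)$ we have $\varepsilon_\lambda=\rho_\infty\ge\eta/2$. The right-hand side is then at most $CR\rho_\infty^{1-\theta}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:rates}]
We use the usual bump functions \cite{Tsybakov}, placed where there are few nodes. For all sufficiently small $r$, the domain contains $2m$ disjoint open balls of radius $r$, with $m\asymp r^{-d}$ and $m\ge8$. At least $m$ of them contain at most $n/m$ nodes each. Let $z_1,\dots,z_m$ be the centers of $m$ such balls.

Fix a smooth $\varphi$ with compact support in the open unit ball, $0\le\varphi\le1$ and $\varphi(0)=1$. Put
\[
g_i=c_1Rr^{\tau-d/2}\varphi\big((\cdot-z_i)/r\big),
\]
and let $f_i$ be the solution of $Af_i=g_i$ of minimal norm. Since the supports are disjoint, $\|\sum_i\alpha_ig_i\|_{W_2^k}\le Cc_1Rr^{\tau-k}|\alpha|$ for $k=0$ and $k=\lceil\tau\rceil$. By interpolation the same bound holds for $k=\tau$. By (S2) we can therefore fix $c_1$ so that
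\begin{equation}\label{eq:bumps}
\Big\|\sum_i\alpha_if_i\Big\|\le R|\alpha|,\qquad
\|g_i\|_{L_2}\asymp Rr^\tau,\qquad
\|g_i\|_\infty=g_i(z_i)\asymp Rr^{\tau(1-\theta)}.
\end{equation}
The vectors $A_nf_i$ are mutually orthogonal, they vanish if $m>n$, and they always satisfy
\begin{equation}\label{eq:samples}
|A_nf_i|^2\le CR^2nr^{2\tau}=C\nu^2r^{2\tau}/\eta^2 .
\end{equation}

For $\varrho\in(0,1]$ take $r=c_2\max\{n^{-1/d},\varrho^{1/\tau}\}$, with $c_2$ a small constant. Then $r^\tau\asymp n^{-\tau/d}+\varrho$. If the first term attains the maximum, then $m>n$ and all $A_nf_i$ vanish. Otherwise
\[
m\ge\varrho^{-2\theta},\qquad|A_nf_i|^2\le Cc_2^{2\tau}\nu^2\varrho^2/\eta^2 .
\]
For small $c_2$, Lemma~\ref{lem:test} therefore applies to each of the following collections.

For (a) and (b), take $\varrho=\eta$ and the pair $\pm f_1$. Use the test function $A^*g_1/\|g_1\|_{L_2}$ for (a), and $\phi_{z_1}$ for (b).

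For (c), take $\varrho=\eta^{1/(1+\theta)}$, so that $\varrho^2/\eta^2=\varrho^{-2\theta}$. The Varshamov--Gilbert bound provides at least $2^{m/8}$ sign vectors $\alpha\in\{\pm1\}^m$, any two of which differ in at least $m/8$ places. Use the solutions $m^{-1/2}\sum_i\alpha_if_i$.

For (d), take $\varrho=\eta\sqrt{\log(1/\eta)}$ and the solutions $f_1,\dots,f_m$. Here $\varrho^2\le\eta$, so $\varrho^2/\eta^2=\log(1/\eta)\le\theta^{-1}\log(\varrho^{-2\theta})$.

By \eqref{eq:bumps}, the separation is at least $cRr^\tau$ in (a) and (c), and at least $cRr^{\tau(1-\theta)}$ in (b) and (d). These are the claimed orders.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
By Corollary~\ref{cor:rates} and Theorem~\ref{thm:main}(ii), each of the families $\Psi_2/(R\rho_2)$ and $\Psi_\infty/(R\rho_\infty^{1-\theta})$ has a dictionary with $\gamma\le C$. Interleaving the two dictionaries at most doubles each index, so by \eqref{eq:Pprop} it multiplies this bound by at most $\sqrt2$. Theorem~\ref{thm:main}(i) now gives the first claim.

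For the second claim, take the bumps above with $r=c_3n^{-1/(2\tau+d)}$. Suppose that $\errw(H_n,\Psi_\infty)\le c_4Rr^{\tau-d/2}$. Jensen's inequality gives $\|AH_nA_nf_i-g_i\|_\infty\le c_4Rr^{\tau-d/2}$. If $c_4$ is a small constant, integrating over the support of $g_i$ gives $\|AH_nA_nf_i\|_{L_2}\ge cRr^\tau$.

The vectors $A_nf_i$ are thus nonzero and orthogonal. By \eqref{eq:samples}, the Hilbert--Schmidt norm of $AH_n:\R^n\to L_2(\calx)$ is at least $c\sqrt{m/n}$. The first and second moments of the norm of a centered Gaussian vector are comparable, so the error at $f=0$ gives
\[
\errw(H_n,\Psi_2)\ge c\nu\sqrt{m/n}\ge c'\nu\,c_3^{-d/2}n^{-\tau/(2\tau+d)},
\]
with $c'$ independent of $c_3$. For small $c_3$ this contradicts the hypothesis on $H_n$. Hence $\errw(H_n,\Psi_\infty)>c_4Rr^{\tau-d/2}$ for all large $n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a solution in a Hilbert ball and sub-Gaussian noise of unknown law, the minimax weak error over any bounded test family equals, up to absolute constants, a quantity built from the regularized power function. Spectral reconstructions with the parameters $(\nu/R)^2\log(ej)$ suffice to attain it, without source conditions or geometric assumptions on the nodes. Sampling inequalities bound the power function and give the sharp rates for operators of Sobolev type.

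Under Gaussian white noise the same quantity is correct up to a factor $\log n$, and the worst-case gap lies between $\log n/\log\log n$ and $\log n$. We have not closed this gap, nor characterized the white-noise minimax error up to constants for all families. Computing a near-optimal dictionary efficiently and adapting to an unknown radius also remain open here.

\end{document}
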